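# Speed Limits and Plateaus in Schrödinger Bridge Matching for Wasserstein Barycentres

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting on a star-shaped tree (TreeIMF) computes entropic Wasserstein barycentres by alternating an averaging step with one round of bridge matching on each edge. In practice it is run at a small noise level $\sigma$ and stopped after a few iterations, once its output no longer changes. We ask what has been computed at that point, and show that it need not be the barycentre. For arbitrary marginals on incoherent sets, such as low-dimensional manifolds in general position, one iteration moves any coupling by $O(\sigma^2\log(1/\sigma))$, and this order is attained. A short run therefore returns the law of an average of *independent* samples. For full-rank Gaussians, the iteration jumps to an explicit affine-equivariant mean. When this mean differs from the barycentre, removing the bias takes $\Theta(\sigma^{-2})$ iterations. On the standard Gaussian benchmark, the leading term of the bias is within 5% of the published map errors of the algorithm.

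## 1 Introduction

The Wasserstein barycentre (Agueh and Carlier, 2011) is a standard way to average probability distributions. The fixed-point method of Álvarez-Esteban et al. (2016) computes it by transporting a candidate optimally to each marginal and averaging the resulting maps. Howard et al. (2025) replace each of these transport problems by a single bridge-matching step. Their TreeIMF procedure, implemented as TreeDSBM, extends Iterative Markovian Fitting (IMF; Shi et al., 2023; Peluchetti, 2023) to trees. They prove that it converges to an entropic barycentre at each fixed noise level.

Their experiments use four to six iterations, and the output barely moves after the second. In the 64-dimensional Gaussian benchmark, the successive map errors are $16.7$, $1.19$, $1.18$ and $1.18$. This was read as very fast convergence. However, the final error is about ten times that of the best competing solver, and an iteration can also stand still because it has slowed down. We therefore study what exact TreeIMF returns when the noise is small and the number of iterations is moderate.

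**Contributions.** We answer this question in two settings, summarised in Table 1. For low-dimensional marginals we prove a speed limit that holds for every coupling, needs no densities, and has no explicit dependence on the ambient dimension (Theorem 3.2). Its logarithmic factor is necessary (Theorem 3.4). For Gaussians we identify the plateau in closed form (Theorem 3.5), express its bias through commutators (Proposition 3.6), and prove a matching upper bound on its duration (Theorem 3.7). Section 4 compares the bias with the reported errors.

*Table 1: TreeIMF at small noise, started from the independent coupling.*

| Marginals | Output of a short run | Iterations needed to leave it |
|---|---|---|
| Any laws on incoherent sets | Average of independent samples | $\Omega\big(1/(\sigma^2\log\frac1\sigma)\big)$, attained |
| Full-rank Gaussians | $\mathcal N(0,GS_0^{-1}G)$, see (4) | $\Theta(\sigma^{-2})$, unless it is the barycentre |

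## 2 Background

### 2.1 Barycentres and multi-marginal couplings

Fix $m\ge2$ laws $\mu_i$ on $\mathbb R^d$ with finite second moments, none a point mass, and weights $\lambda_i>0$ summing to one. Write $\bar x=\sum_i\lambda_ix_i$ and $\lambda_*=\min_i\lambda_i$. For a coupling $\Pi$ of the $\mu_i$ and $X\sim\Pi$, let

$$\mathcal C(\Pi)=\mathbb E\sum_i\lambda_i|X_i-\bar X|^2=\sum_i\lambda_i\mathbb E|X_i|^2-\mathbb E|\bar X|^2,\qquad \operatorname{gap}(\Pi)=\mathcal C(\Pi)-\min\mathcal C .$$

The barycentres are the minimisers of $\nu\mapsto\sum_i\lambda_iW_2^2(\nu,\mu_i)$. By gluing optimal plans, the minimum equals $\min\mathcal C$, and the barycentres are the laws of $\bar X$ under minimisers of $\mathcal C$. Thus $\operatorname{gap}(\Pi)$ is the second moment that $\bar X$ lacks relative to a barycentre.

For $\mu_i=\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$, the barycentre is $\mathcal N(0,S^W)$. Here $S^W$ is the unique $S\succ0$ for which there are symmetric $T_i\succ0$ with

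$$T_iST_i=\Sigma_i,\qquad \sum_i\lambda_iT_i=I \tag{1}$$

(Agueh and Carlier, 2011, Theorem 6.1). The optimal map from $\mu_i$ to the barycentre is $L_i^W=T_i^{-1}$.

The tree Schrödinger bridge with noise level $\sigma$ has as its leaf coupling the minimiser $\Pi^{\rm SB}$ of

$$\mathcal J(\Pi)=\frac{\mathcal C(\Pi)}{2\sigma^2}+\mathrm{KL}(\Pi\,\|\,\mu_1\otimes\dots\otimes\mu_m).$$

The regularisation parameter of Howard et al. (2025) is $\varepsilon=2\sigma^2$. We assume $\sigma\le1$ throughout.

### 2.2 TreeIMF on a star

Edge $i$ has length $1/\lambda_i$. We rescale it to $[0,1]$, so that its noise variance becomes $\eta_i=\sigma^2/\lambda_i$. One iteration $\Pi\mapsto\Pi^+$ has two steps.

**Reciprocal step.** Draw $X\sim\Pi$. With an independent standard Gaussian $\xi$ and independent standard Brownian bridges $\mathsf b^i$, set

$$Y=\bar X+\sigma\xi,\qquad X^i_t=(1-t)Y+tX_i+\sqrt{\eta_i}\,\mathsf b^i_t .$$

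**Markovian step.** With independent Brownian motions $B^i$, solve

$$\mathrm dU^i_t=\frac{\mathbb E[X_i\mid X^i_t=U^i_t]-U^i_t}{1-t}\,\mathrm dt+\sqrt{\eta_i}\,\mathrm dB^i_t,\qquad U^i_0=Y. \tag{2}$$

Then $U^i_t$ has the same law as $X^i_t$, and $\Pi^+$ is the law of $X^+=(U^1_1,\dots,U^m_1)$. Simulating from a leaf gives the same law, because Markovian projection commutes with time reversal (Shi et al., 2023).

We write $\Pi^n$ for the iterates from the default initialisation $\Pi^0=\bigotimes_i\mu_i$, and $\nu^n$ for the law of $Y$ under $\Pi^n$. The process trained at iteration $n$ samples the barycentre estimate $\nu^{n-1}$.

## 3 TreeIMF at small noise

### 3.1 A speed limit for low-dimensional marginals

Bridge matching changes a coupling through the uncertainty about the leaves that remains after an interpolated point is observed. For low-dimensional data an average can often be unmixed, and little uncertainty remains. We measure this with a condition from source separation (Hegde and Baraniuk, 2012). A *secant* of $\mu_j$ is a multiple of a difference of two points of its support.

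**Definition (Incoherence, width).** The marginals are *$c$-incoherent*, for $c\in(0,1]$, if

$$|v_1+\dots+v_m|\ge c\,(|v_1|+\dots+|v_m|)$$

whenever each $v_j$ is a secant of $\mu_j$. Let $\omega(z)=\sup_s|\langle s,z\rangle|$, where $s$ ranges over the unit secants of all the marginals. The *width* is $w=(\mathbb E\,\omega(\xi)^6)^{1/6}\ge1$.

Marginals on linearly independent subspaces of dimension at most $k$ are incoherent, with $w\le m^{1/6}\sqrt{k+2}$. The condition is also generic for curved supports.

**Proposition 3.1 (Generic incoherence).** *Suppose $\mu_j$ is supported on a compact smooth submanifold of dimension $k_j$, and $d>2\sum_jk_j+m$. Then for Haar-almost every choice of rotations $R_1,\dots,R_m$, the marginals $R_j\#\mu_j$ are incoherent.*

Let $|x|_\lambda=\sum_j\lambda_j|x_j|$. We compare couplings in the distance

$$\mathsf d(\Pi,\Pi')=\sup_f|\mathbb E_\Pi f-\mathbb E_{\Pi'}f|,$$

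where $f$ ranges over $C^2$ functions with $|Df[v]|\le|v|_\lambda$ and $|D^2f[v,v']|\le|v|_\lambda|v'|_\lambda$ everywhere. Convergence in $\mathsf d$ implies weak convergence.

**Theorem 3.2 (Speed limit).** *If the marginals are $c$-incoherent with width $w$, then every coupling $\Pi$ satisfies*

$$\mathsf d(\Pi^+,\Pi)\le\frac{84\,m^2w^6}{c^8}\;\sigma^2\log\frac e\sigma. \tag{3}$$

An iteration can move individual samples by order $\sigma$. The proof shows that these displacements almost cancel in law.

**Corollary 3.3 (Short runs).** *Let the marginals be incoherent. If $\sigma\to0$ and $n\sigma^2\log(1/\sigma)\to0$, then $\nu^n$ converges weakly to the law of $\sum_i\lambda_iX_i$ for independent $X_i\sim\mu_i$. This law is not a barycentre unless secants of different marginals are always orthogonal.*

The order in (3) cannot be improved, even for two lines in the plane.

**Theorem 3.4 (Sharpness).** *Let $m=d=2$, $\lambda_1=\lambda_2=\frac12$ and $\mu_j=\mathcal N(0,e_je_j^\top)$, for unit vectors with $\langle e_1,e_2\rangle=\gamma\in(0,1)$. Write $X_j=x_je_j$ and $q_n=\mathbb E_{\Pi^n}[x_1x_2]$. If $\sigma\to0$ and*

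$$\frac{16\gamma}{1-\gamma^2}\;n\,\sigma^2\log\frac1\sigma\longrightarrow\tau\in[0,1),$$

*then $q_n\to\tau$.*

In this example $\operatorname{gap}(\Pi^n)=\gamma(1-q_n)/2$. The coupling travels from independence towards optimality at constant speed, and this speed has the order in (3).

### 3.2 The Gaussian plateau

Full-rank marginals cannot be unmixed, and the first iteration makes real progress. Let $\mu_i=\mathcal N(0,\Sigma_i)$ with $\alpha I\preceq\Sigma_i\preceq\beta I$, and put $\kappa=\beta/\alpha$. Recall the matrix geometric mean

$$A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2},$$

which is monotone in each argument and equivariant under congruence (Bhatia, 2007, Chapter 4). Define

$$S_0=\sum_j\lambda_j^2\Sigma_j,\qquad G_i=S_0\#\Sigma_i,\qquad G=\sum_i\lambda_iG_i. \tag{4}$$

The *plateau coupling* $\Pi^{\rm pl}$ is the law of $(G_iS_0^{-1/2}\xi)_{i\le m}$. Under it, $\bar X$ has covariance $S^{\rm pl}=GS_0^{-1}G$, and $\bar X=L_iX_i$ with $L_i=GG_i^{-1}$.

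**Theorem 3.5 (Gaussian plateau).** *There is a constant $C$, depending only on $\alpha$, $\beta$ and the weights, such that for all $n\ge1$ the centred Gaussian coupling $\Pi^n$ satisfies*

$$\max_{i,j}\big|\mathbb E_{\Pi^n}[X_iX_j^\top]-G_iS_0^{-1}G_j\big|_{\rm op}\le Cn\sigma^2 .$$

*For $n\ge2$, the process trained at iteration $n$ satisfies $\mathbb E|Y-L_iX_i^+|^2\le Cdn\sigma^2$.*

Replacing each $\Sigma_i$ by $A\Sigma_iA^\top$, for any invertible $A$, replaces $S^{\rm pl}$ by $AS^{\rm pl}A^\top$. The plateau therefore does not depend on the Euclidean metric that defines the transport cost. The next result describes the resulting bias.

**Proposition 3.6 (Bias of the plateau).**

*(a) We have $\operatorname{tr}S^W-\operatorname{tr}S^{\rm pl}=\operatorname{gap}(\Pi^{\rm pl})$. This vanishes if and only if every $G_i$ commutes with $G$, and then $S^{\rm pl}=S^W$. For $m=2$ the condition is $\Sigma_1\Sigma_2=\Sigma_2\Sigma_1$.*

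*(b) Let $\Sigma_i=\exp(2hH_i)$ with $H_i$ symmetric. Put $\bar H=\sum_j\lambda_jH_j$ and $\tilde H=\sum_j\lambda_j^2H_j/\sum_j\lambda_j^2$. As $h\to0$,*

$$L_i-L_i^W=\frac{h^2}{2}\,[H_i-\bar H,\ \bar H+\tilde H]+O(h^3).$$

*For equal weights, the leading term is $h^2[H_i,\bar H]$.*

### 3.3 Leaving the plateau

Theorem 3.5 shows that the plateau lasts for at least order $\sigma^{-2}$ iterations. It also lasts no longer.

**Theorem 3.7 (Iteration count).** *In the setting of Section 3.2, suppose $\sigma^2\le\lambda_*\alpha$. Then for $n\ge1$,*

$$\mathrm{KL}(\Pi^n\|\Pi^{\rm SB})\le\frac{d\beta}{2\sigma^2}\Big(1-\frac{\lambda_*^2\sigma^2}{64\,\kappa^{5/2}\beta}\Big)^{n-1}.$$

*Consequently, for fixed $0<\delta<\operatorname{gap}(\Pi^{\rm pl})$, the first $n\ge1$ with $\operatorname{gap}(\Pi^n)\le\delta$ is $\Theta(\sigma^{-2})$ as $\sigma\to0$.*

The proof uses only the entropy dissipated at the central vertex, where the Markovian step makes the leaves conditionally independent.

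## 4 Comparison with reported experiments

Howard et al. (2025) average three Gaussians with equal weights, using four iterations at $\sigma^2=5\times10^{-5}$. They follow the benchmark of Korotin et al. (2021), and we assume its generator. Thus $\Sigma_i=R_i^\top\Lambda^2R_i$, where the $R_i$ are independent Haar rotations and $\Lambda$ is diagonal with entries in geometric progression from $\frac12$ to $2$. The $L^2$-UVP error is the mean squared error of the maps to the barycentre, as a percentage of the barycentre's total variance.

This is the setting of Proposition 3.6(b) with $h=1$ and $H_i=R_i^\top(\log\Lambda)R_i$. Appendix B.3 shows that the leading term of the error has expectation

$$\frac{400}{9}\cdot\frac{v^2d^2}{(d+2)(d-1)},\qquad v=\frac{(\log2)^2}{3}\cdot\frac{d+1}{d-1}. \tag{5}$$

*Table 2: $L^2$-UVP (%) on the Gaussian benchmark. No parameter is fitted.*

| | $d=64$ | $d=96$ | $d=128$ |
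|---|---|---|---|
| Leading term (5) | 1.20 | 1.18 | 1.17 |
| TreeDSBM, as reported | 1.18 | 1.13 | 1.23 |
| Best competing solver, as reported | 0.10 | 0.10 | 0.13 |

This comparison is evidence only. We do not bound the remainder of the expansion at $h=1$, and the reported values include training and discretisation error. It suggests that nearly all of the reported error would remain with perfectly trained networks.

## 5 Discussion

**Related work.** For two marginals, Gentiloni Silveri et al. (2025) prove exponential convergence of IMF when the time horizon, and hence the total noise, is sufficiently large. At zero noise IMF becomes rectified flow, which fixes straight couplings (Liu et al., 2023). Hertrich et al. (2025) prove that rectified flow is affine-equivariant and can miss the optimal coupling of non-commuting Gaussians. They also suggest that IMF becomes arbitrarily slow as the noise vanishes. Mena et al. (2025) compute the Gaussian rectified map and observe that it is unchanged after the first iteration. The zero-noise calculation behind Theorem 3.5 adapts these facts to a star with a moving centre. Reu et al. (2025) show that noiseless rectification can memorise the pairing of a finite sample, and propose noise as a remedy.

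Our results concern positive noise, where they give the exact order of the slowdown. They also separate TreeIMF from the fixed-point method it is modelled on: for Gaussians, a projected form of that method converges linearly at a dimension-free rate with no noise at all (Afham, 2026). Among our tools, the time change in Appendix A is that of stochastic localisation (El Alaoui and Montanari, 2022), the use of posterior replicas is the Nishimori identity of Bayesian inference, and random rotations are a standard model of incoherence (McCoy and Tropp, 2013).

**Limitations.** We treat exact projections on stars, and our constants are not optimised. Theorem 3.2 requires exactly incoherent supports. Full-dimensional non-Gaussian marginals are covered by neither setting.

**Conclusion and future work.** At small noise, agreement between successive TreeIMF iterates does not show that the barycentre has been found. Lowering $\sigma$ reduces the entropic bias, but it also slows the removal of the bias inherited from the initial coupling. Restricting the drifts to gradient fields, as Liu (2022) does for rectified flow, breaks the affine equivariance. We leave open whether this gives a rate independent of $\sigma$.

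# Appendix

Appendix A proves the results of Section 3.1, Appendix B treats the Gaussian plateau and its bias, and Appendix C proves Theorem 3.7. Auxiliary notation is local to each appendix. We write $\|\cdot\|_p$ for $L^p$ norms, and $|\cdot|_F$ and $|\cdot|_*$ for the Frobenius and nuclear norms.

## A Proofs for low-dimensional marginals

### A.1 The posterior mean along an edge

Assume incoherence. Fix an edge $i$ and write $\eta=\eta_i$. Put

$$r=\lambda_i+\frac t{1-t},\qquad Z_r=\frac{X^i_t}{1-t},\qquad Z^+_r=\frac{U^i_t}{1-t}.$$

Since $\sigma^2=\eta\lambda_i$, we may write, for a Brownian motion $W$ independent of $X$,

$$Z_r=M_r+\sqrt\eta\,W_r,\qquad M_r=V+rX_i=\sum_ja_jX_j,\qquad r\ge\lambda_i .$$

Here $V=\sum_{j\ne i}\lambda_jX_j$, $a_i=r$, and $a_j=\lambda_j$ for $j\ne i$. Let $p=p_r(z)$ be the density of $Z_r$. Let $\mathbb E_z$ and $\operatorname{Cov}_z$ denote conditioning on $Z_r=z$, and set $g^j_r(z)=\mathbb E_zX_j$ and $g=(g^1,\dots,g^m)$. Equation (2) becomes

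$$\mathrm dZ^+_r=g^i_r(Z^+_r)\,\mathrm dr+\sqrt\eta\,\mathrm dB_r,\qquad Z^+_{\lambda_i}=Y,$$

with generator $\mathcal L=\partial_r+g^i\cdot\nabla+\frac\eta2\Delta$.

Incoherence bounds $|X|$ by a constant times $1+|M_r|$. The Gaussian kernel therefore dominates every polynomial in $X$, so all posterior moments are smooth in $(r,z)$ and may be differentiated under the integral.

By Brunick and Shreve (2013, Corollary 3.7), an Itô process with constant volatility and integrable drift has the same one-time marginals as a weak solution of the equation whose drift is the conditional mean drift given the current state. Our drift is locally Lipschitz, so the solution is unique. Hence $Z^+$ does not explode, and $Z^+_r$ has density $p_r$.

**Lemma A.1 (Drift identity).** *With $\zeta=z-M_r$, we have $\nabla g^j=\operatorname{Cov}_z(X_j,M_r)/(\eta r)$ and*

$$\mathcal Lg^j=\frac1{rp}\nabla\cdot\big(p\operatorname{Cov}_z(X_j,V)\big)=-\frac1{\eta r^2}\,\mathbb E_z\big[(X_j-g^j)\langle V-\mathbb E_zV,\zeta\rangle\big]. \tag{6}$$

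*The divergence acts on the index of $V$.*

*Proof.* Let $k$ be the density of $\mathcal N(M_r,\eta rI)$ at $z$. Then

$$\nabla k=-\frac{\zeta k}{\eta r},\qquad \partial_rk=-X_i\cdot\nabla k+\frac\eta2\Delta k .$$

The first identity gives the formula for $\nabla g^j$. Applying the second to $p=\mathbb Ek$ and $pg^j=\mathbb E[X_jk]$ gives

$$p\,\mathcal Lg^j=-\nabla\cdot\big(p\operatorname{Cov}_z(X_j,X_i)\big)+\eta\,\nabla\cdot(p\nabla g^j).$$

Since $\eta\nabla g^j=\operatorname{Cov}_z(X_j,X_i)+\operatorname{Cov}_z(X_j,V)/r$, the first equality in (6) follows.

For the second, differentiate $p\operatorname{Cov}_z(X_j,V)=\mathbb E[(X_j-g^j)(V-\mathbb E_zV)^\top k]$. The terms in which the derivative falls on a conditional mean vanish, because the other factor is centred. ∎

Put $K=w^3/c^4\ge1$ and $\hat x=\mathbb E[X\mid Y]$.

**Lemma A.2 (Posterior bounds).** *In $L^2(p_r)$,*

$$\Big\|\sum_ja_j|\nabla g^j|_F\Big\|_2\le2K,\qquad a_j\|\mathcal Lg^j\|_2\le4K\sqrt{\eta/r},\qquad \big\||\operatorname{Cov}_z(X_i,V)|_*\big\|_2\le2K\eta. \tag{7}$$

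*Moreover, $\||X-\hat x|_\lambda\|_2\le2K\sigma$.*

*Proof.* Given $Z_r$, let $X'$ and $X''$ be further independent draws from the posterior. The pairs $(X,Z_r)$, $(X',Z_r)$ and $(X'',Z_r)$ have the same law, so each of $\zeta,\zeta',\zeta''$ has law $\mathcal N(0,\eta rI)$. Let $\rho=\sum_ja_j|X_j-X_j'|$, and define $\tilde\rho$ in the same way from $X''$. Since $M_r-M_r'=\zeta'-\zeta$,

$$c^2\rho^2\le|M_r-M'_r|^2=\langle M_r-M_r',\zeta'-\zeta\rangle\le\rho\,\big(\omega(\zeta)+\omega(\zeta')\big).$$

Hence $\|\tilde\rho\|_6=\|\rho\|_6\le2w\sqrt{\eta r}/c^2$.

The identity $\operatorname{Cov}_z(A,B)=\frac12\mathbb E_z[(A-A')(B-B')^\top]$ gives

$$\sum_ja_j|\nabla g^j|_F\le\frac{\mathbb E_z\rho^2}{2\eta r},\qquad |\operatorname{Cov}_z(X_i,V)|_*\le\frac{\mathbb E_z\rho^2}{2r}.$$

Replacing the two conditional means on the right of (6) by $X_j'$ and $V''$ gives

$$a_j|\mathcal Lg^j|\le\frac{\mathbb E_z[\rho\,\tilde\rho\,\omega(\zeta)]}{\eta r^2}.$$

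The inequalities of Jensen and Hölder now yield (7). At $r=\lambda_i$ we have $Z_r=Y$ and $\rho=|X-X'|_\lambda$, and Jensen's inequality gives the last claim. ∎

We now follow the posterior mean along the Markovian process. Let $\hat X_r=g_r(Z_r^+)$, so that $\hat X_{\lambda_i}=\hat x$.

**Lemma A.3 (Displacement bounds).** *We have*

$$\||\hat X_r-\hat x|_\lambda\|_2\le10mK\sqrt{\eta r},\qquad \lambda_i\|X_i^+-\hat x_i\|_2\le10K\sigma .$$

*For every square-integrable $\psi(Y)$,*

$$\mathbb E\langle\psi(Y),X^+_i-\hat x_i\rangle=\int_{\lambda_i}^\infty\mathbb E\langle\psi(Y),\mathcal Lg^i_r(Z^+_r)\rangle\,\mathrm dr. \tag{8}$$

*Proof.* Itô's formula gives $\mathrm d\hat X^j_r=\mathcal Lg^j\,\mathrm dr+\sqrt\eta\,\nabla g^j\,\mathrm dB_r$. The bounds (7) apply because $Z_r^+\sim p_r$. In particular, the stochastic integral is a square-integrable martingale.

For $j\ne i$, the drift and martingale parts have $L^2$ norms at most $8K\sqrt{\eta r}/\lambda_j$ and $2K\sqrt{\eta r}/\lambda_j$. For $j=i$, their norms are at most

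$$\int_{\lambda_i}^\infty4K\sqrt\eta\,s^{-3/2}\,\mathrm ds=\frac{8K\sigma}{\lambda_i},\qquad \Big(\int_{\lambda_i}^\infty4K^2\eta\,s^{-2}\,\mathrm ds\Big)^{1/2}=\frac{2K\sigma}{\lambda_i}.$$

As $\sigma\le\sqrt{\eta r}$, the first bound follows.

Both integrals converge, so $\hat X^i_r$ has a limit in $L^2$. Since $\hat X^i_r$ is the drift of $Z^+$, this limit equals $\lim_rZ^+_r/r=X_i^+$. This proves the second bound. The martingale part is orthogonal to $\psi(Y)$, which gives (8). ∎

### A.2 Proof of Theorem 3.2

Let $f$ be a test function for $\mathsf d$, and expand $f(X)$ and $f(X^+)$ about $\hat x$. The linear term for $X$ has mean zero. By Lemmas A.2 and A.3, the two remainders have total expectation at most $(2+50m^2)K^2\sigma^2$ in absolute value.

The linear term for $X^+$ is $\sum_i\lambda_i\mathbb E\langle\varphi_i(\hat x),X_i^+-\hat x_i\rangle$. Here $\varphi_i=\nabla_if/\lambda_i$ is bounded by $1$ and is $1$-Lipschitz for $|\cdot|_\lambda$. Fix $i$, and let $I(r)$ be the integrand in (8) for $\psi=\varphi_i(\hat x)$. By (7),

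$$|I(r)|\le4K\sqrt\eta\,r^{-3/2}. \tag{9}$$

For a second bound, replace $\varphi_i(\hat x)$ by $\varphi_i(\hat X_r)$. This changes $I(r)$ by at most

$$10mK\sqrt{\eta r}\cdot4K\sqrt\eta\,r^{-3/2}=40mK^2\eta/r .$$

The new expression depends only on $Z_r^+$, so we may use the divergence form in (6) and integrate by parts:

$$\int\langle\varphi_i\circ g,\mathcal Lg^i\rangle\,p\,\mathrm dz=-\frac1r\int\big\langle\nabla(\varphi_i\circ g),\operatorname{Cov}_z(X_i,V)\big\rangle_F\,p\,\mathrm dz .$$

There is no boundary term, because by (7) the $C^1$ vector field $p\operatorname{Cov}_z(X_i,V)^\top(\varphi_i\circ g)$ and its divergence are integrable. Since $|\nabla(\varphi_i\circ g)|_{\rm op}\le\sum_ja_j|\nabla g^j|_F$, the right side is at most $4K^2\eta/r$ in absolute value. As $m\ge2$,

$$|I(r)|\le42mK^2\eta/r. \tag{10}$$

Use (10) for $r\le\lambda_i/\sigma^2$ and (9) for larger $r$. Recalling that $\lambda_i\eta=\sigma^2$, we obtain

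$$\lambda_i\int_{\lambda_i}^\infty|I(r)|\,\mathrm dr\le84mK^2\sigma^2\log\frac1\sigma+8K\sigma^2 .$$

Sum over $i$ and add the remainders. Since $8mK+(2+50m^2)K^2\le84m^2K^2$, this gives (3). ∎

### A.3 Proof of Corollary 3.3

The triangle inequality gives $\mathsf d(\Pi^n,\Pi^0)\to0$, and the convergence of $\nu^n$ follows.

If the limit is a barycentre, then $\operatorname{gap}(\Pi^0)=0$. Take $i\ne j$ and bounded centred functions $u(X_i)$ and $v(X_j)$. For small $|s|$, the measure $(1+suv)\Pi^0$ is a coupling. Optimality of $\Pi^0$ therefore forces

$$0=\mathbb E_{\Pi^0}[uv|\bar X|^2]=2\lambda_i\lambda_j\langle\mathbb E[uX_i],\mathbb E[vX_j]\rangle .$$

A vector $a$ is orthogonal to every $\mathbb E[uX_i]$ exactly when $\langle a,X_i\rangle$ is almost surely constant. So these vectors span the same space as the secants of $\mu_i$, and likewise for $j$. The secants of $\mu_i$ and $\mu_j$ are thus orthogonal. ∎

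### A.4 Proof of Theorem 3.4

The drifts are linear, so all iterates are centred Gaussian. Let $(x_1,x_2)$ have correlation $q$ and covariance matrix $Q$, with $|q|\le q_{\max}<1$. We claim that, uniformly in such $q$,

$$q^+-q=\frac{16\gamma}{1-\gamma^2}\,\sigma^2\log\frac1\sigma+O(\sigma^2). \tag{11}$$

Choosing $q_{\max}\in(\tau,1)$ and summing (11) over the iterations proves the theorem.

We use scalar coordinates along $e_1,e_2$ for $g$, $\hat x$ and $X^+$. Expanding $x_1x_2$ about $\hat x$, Lemmas A.2 and A.3 give

$$q^+-q=\sum_{i\ne j}\int_{1/2}^\infty\mathbb E[\hat x_j\,\mathcal Lg^i_r(Z_r^+)]\,\mathrm dr+O(\sigma^2).$$

The sum has two terms, each computed on its edge $i$, and $\eta=2\sigma^2$. By (7), the range $r>1/\eta$ contributes $O(\eta)$.

Let $r\le1/\eta$. The posterior precision of $(x_i,x_j)$ given $Z_r$ is

$$Q^{-1}+\frac1\eta\begin{pmatrix}r&\gamma/2\\ \gamma/2&1/(4r)\end{pmatrix}.$$

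Its determinant is at least $(1-\gamma^2)/(4\eta^2)$, and equals this quantity times $1+O(\eta r)$. The posterior covariances do not depend on $z$, and inversion gives

$$\operatorname{Cov}_z(x_i,x_j)=-\frac{2\gamma\eta}{1-\gamma^2}\big(1+O(\eta r)\big),\qquad\operatorname{Var}_z(x_j)=O(\eta r).$$

The kernel $k$ satisfies $\partial_{e_j}k=-2\partial_{x_j}k$. Integrating by parts in $x_j$ gives $\partial_{e_j}\log p=-2(Q^{-1}g)_j$. Since $V=x_je_j/2$, identity (6) becomes

$$\mathcal Lg^i=-\frac1r\operatorname{Cov}_z(x_i,x_j)\,(Q^{-1}g)_j .$$

Now $\mathbb E[gg^\top]=Q-\operatorname{Cov}_z(x)$, so $\mathbb E[g^j(Q^{-1}g)_j]=1+O(\eta r)$. By Lemma A.3, replacing the first factor $g^j_r(Z_r^+)$ by $\hat x_j$ costs $O(\sqrt{\eta r})$. Each edge therefore contributes

$$\int_{1/2}^{1/\eta}\frac{2\gamma\eta}{(1-\gamma^2)r}\big(1+O(\sqrt{\eta r})\big)\,\mathrm dr=\frac{8\gamma}{1-\gamma^2}\,\sigma^2\log\frac1\sigma+O(\sigma^2).$$

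This proves (11). ∎

### A.5 Proof of Proposition 3.1

Let $N$ be a compact smooth submanifold of dimension $k$. The map $(x,y)\mapsto(x-y)/|x-y|$ extends smoothly to the spherical blow-up of $N\times N$ along the diagonal, which is a compact manifold with boundary of dimension $2k$. The closure of the set of unit secants thus has a $\delta$-net of size $O(\delta^{-2k})$.

If incoherence fails, compactness gives a probability vector $a$ and limits of unit secants $s_j$ with $\sum_ja_jR_js_j=0$. The tuples $(a,s)$ have a fixed $\delta$-net of size $O(\delta^{-2\sum k_j-m+1})$, and some point of this net then satisfies $|\sum_ja_jR_js_j|=O(\delta)$.

For a given point, this event has probability $O(\delta^{d-1})$. Indeed, some $a_j$ is at least $1/m$, and $R_js_j$ is uniform on the sphere given the other rotations. The failure probability is therefore $O(\delta^{d-2\sum k_j-m})$, which tends to zero with $\delta$. ∎

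## B Proofs for the Gaussian plateau

### B.1 Proof of Theorem 3.5

**The covariance recursion.** Let $\Pi$ be a centred Gaussian coupling with blocks $\Gamma_{jk}=\mathbb E[X_jX_k^\top]$, and write $|\Gamma|=\max_{j,k}|\Gamma_{jk}|_{\rm op}$. Put

$$K_i=\mathbb E[X_iY^\top]=\sum_j\lambda_j\Gamma_{ij},\qquad S=\mathbb E[YY^\top]=\sum_i\lambda_iK_i+\sigma^2I .$$

The covariance of $X^i_t$ is

$$C_i(t)=(1-t)^2S+t^2\Sigma_i+t(1-t)(K_i+K_i^\top+\eta_iI).$$

Gaussian regression gives $\mathbb E[X_i\mid X_t^i=z]=((1-t)K_i+t\Sigma_i)C_i^{-1}z$. Hence the drift in (2) is $D_i(t)z$, where

$$D_i=\tfrac12\big(C_i'+K_i-K_i^\top-\eta_iI\big)C_i^{-1}. \tag{12}$$

Let $\Phi_i$ be the time-one flow of $\dot z=D_i(t)z$. Then $\mathbb E[X_i^+Y^\top]=\Phi_iS$. The new covariance $F_\sigma(\Gamma)$ has diagonal blocks $\Sigma_i$ and off-diagonal blocks $\Phi_iS\Phi_j^\top$. These formulas also define $F_0(\Gamma)$ whenever the $C_i(t)$ at $\sigma=0$ are invertible.

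**Stability.** At $\sigma=0$ we have $C_i(t)=\sum_{j,k}b_jb_k\Gamma_{jk}$, where $b_j=(1-t)\lambda_j+t\mathbf 1_{j=i}$ is a probability vector. Put $\theta=\frac12\min(\alpha/m,\alpha^2/\beta)$. Let $\mathcal U$ be the set of coupling covariances for which all these matrices are at least $\theta I$.

Noise only increases $C_i(t)$. Both $C_i$ and the bracket in (12) are affine in $(\Gamma,\sigma^2)$. So $D_i$ is bounded and Lipschitz in $(\Gamma,\sigma^2)\in\mathcal U\times[0,1]$, uniformly in $t$. By Grönwall's inequality the same holds for $\Phi_i$. All estimates are in operator norm, so there is a constant $L$, depending only on $\alpha$, $\beta$ and the weights, with

$$|F_\sigma(\Gamma)-F_0(\tilde\Gamma)|\le L\big(|\Gamma-\tilde\Gamma|+\sigma^2\big),\qquad\Gamma,\tilde\Gamma\in\mathcal U. \tag{13}$$

The independent covariance $\Gamma^0$ lies in $\mathcal U$, since $\sum_jb_j^2\ge1/m$. For the plateau covariance $\Gamma^{\rm pl}$ at $\sigma=0$,

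$$C_i(t)=\Big(\sum_jb_jG_j\Big)S_0^{-1}\Big(\sum_jb_jG_j\Big).$$

This is unchanged if $S_0$ is divided by $\sum_j\lambda_j^2$ in (4). After that division, $S_0$ and every $G_j$ lie between $\alpha I$ and $\beta I$, so $C_i(t)\succeq(\alpha^2/\beta)I$. Hence $\mathcal U$ contains every coupling covariance within distance $\theta$ of $\Gamma^{\rm pl}$.

**The first step at zero noise.** For $\Gamma^0$ and $\sigma=0$ we have $S=S_0$ and $K_i=\lambda_i\Sigma_i$, so $D_i=\frac12C_i'C_i^{-1}$. Write $S_0=RR^\top$ and $\Sigma_i=RER^\top$ with $E$ diagonal. Then $C_i(t)=RE(t)R^\top$, with $E(t)$ diagonal, $E(0)=I$ and $E(1)=E$. The flow is $RE(t)^{1/2}R^{-1}$, so

$$\Phi_i=RE^{1/2}R^{-1}=G_iS_0^{-1}.$$

Therefore $F_0(\Gamma^0)=\Gamma^{\rm pl}$.

**Later steps at zero noise.** Call $\Gamma$ *deterministic* if $\Gamma_{jk}=A_jA_k^\top$ for some $d\times d$ matrices $A_j$. At $\sigma=0$, (12) gives $C_i'=D_iC_i+C_iD_i^\top$, and hence $\Phi_iS\Phi_i^\top=\Sigma_i$. So $F_0(\Gamma)$ is deterministic for every $\Gamma\in\mathcal U$.

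Next, let $\Gamma\in\mathcal U$ be deterministic, and put $\bar A=\sum_j\lambda_jA_j$. The matrix $A(t)=(1-t)\bar A+tA_i$ is invertible, because $A(t)A(t)^\top=C_i(t)$. Formula (12) reduces to $D_i=A'A^{-1}$. Thus $\Phi_i=A_i\bar A^{-1}$ and $F_0(\Gamma)=\Gamma$.

**Iteration.** Put $M=L(L+2)$. We show by induction that $|\Gamma^n-\Gamma^{\rm pl}|\le Mn\sigma^2$ whenever $Mn\sigma^2\le\theta$. The case $n=1$ follows from (13).

Suppose the claim holds up to $n$, and $M(n+1)\sigma^2\le\theta$. Then $\Gamma^{n-1},\Gamma^n\in\mathcal U$. The deterministic covariance $\tilde\Gamma=F_0(\Gamma^{n-1})$ is within $L\sigma^2$ of $\Gamma^n$. It therefore lies in $\mathcal U$ and is fixed by $F_0$. By (13),

$$|\Gamma^{n+1}-\Gamma^n|\le|F_\sigma(\Gamma^n)-F_0(\tilde\Gamma)|+|\tilde\Gamma-\Gamma^n|\le M\sigma^2,$$

which completes the induction. If $Mn\sigma^2>\theta$, the trivial bound $2\beta$ suffices. This proves the first claim.

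The covariance of $(Y,X_i^+)$ is also Lipschitz in $(\Gamma,\sigma^2)\in\mathcal U\times[0,1]$. At $(\Gamma^{\rm pl},0)$ we have $\Phi_i=G_iG^{-1}$, so $Y=L_iX_i^+$. Since $|L_i|_{\rm op}\le\kappa$, the second claim follows from the first applied to $\Gamma^{n-1}$. It is again trivial when $Mn\sigma^2>\theta$. ∎

### B.2 Proof of Proposition 3.6

Let $P_i=G_iG^{-1}=L_i^{-1}$. Then $P_iS^{\rm pl}P_i^\top=\Sigma_i$ and $\sum_i\lambda_iP_i=I$.

(a) The trace identity follows from Section 2.1. If each $G_i$ commutes with $G$, the $P_i$ are symmetric positive definite, and (1) gives $S^{\rm pl}=S^W$. Conversely, suppose the gap vanishes. Then $\bar X$ follows the barycentre $\nu$, and

$$\sum_i\lambda_i\mathbb E|X_i-\bar X|^2=\sum_i\lambda_iW_2^2(\nu,\mu_i).$$

Each $P_i$ is therefore an optimal map, hence symmetric, so $G_i$ commutes with $G$.

For $m=2$, the condition says that $G_1G_2^{-1}$ is symmetric. Diagonalising $\Sigma_1$ and $\Sigma_2$ by a common congruence shows that $G_1G_2^{-1}$ is the principal square root of $\Sigma_1\Sigma_2^{-1}$. Each of these matrices is a polynomial in the other, so one is symmetric exactly when the other is.

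(b) Up to a common scalar, $G_i=I+h(H_i+\tilde H)+O(h^2)$. The skew-symmetric part of $P_i$ is thus

$$\Omega_i=\tfrac12[G_i,G^{-1}]=-\frac{h^2}2[H_i-\bar H,\bar H+\tilde H]+O(h^3).$$

Treat $h$ and the skew matrices $\Omega_i$ as parameters in the system

$$(T_i+\Omega_i)S(T_i+\Omega_i)^\top=\exp(2hH_i),\qquad\sum_i\lambda_iT_i=I,$$

for symmetric unknowns $(S,T_1,\dots,T_m)$. Consider the point $h=0$, $\Omega=0$, $S=T_i=I$. There the derivative in the unknowns is

$$(\dot S,\dot T)\mapsto\Big((\dot S+2\dot T_i)_i,\ \sum_i\lambda_i\dot T_i\Big),$$

which is invertible, and the derivative in $\Omega$ vanishes. The implicit function theorem gives a locally unique smooth solution $\Xi(h,\Omega)$ with $\partial_\Omega\Xi(0,0)=0$. Hence

$$\Xi(h,\Omega)-\Xi(h,0)=O\big((|h|+|\Omega|)\,|\Omega|\big)=O(h^3).$$

By (1), $\Xi(h,0)$ describes the barycentre, while $\Xi(h,\Omega)$ describes the plateau. So $P_i-(L_i^W)^{-1}=\Omega_i+O(h^3)$. Both matrices on the left are $I+O(h)$, and inversion gives $L_i-L_i^W=-\Omega_i+O(h^3)$. ∎

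### B.3 Derivation of (5)

For equal weights, Proposition 3.6(b) shows that the $L^2$-UVP of the plateau, averaged over the marginals, is

$$\frac{100\,h^4}{md}\sum_i|[H_i,\bar H]|_F^2+O(h^5).$$

The entries of $\log\Lambda$ are equally spaced in $[-\log2,\log2]$, so $\operatorname{tr}H_i=0$ and $\operatorname{tr}H_i^2=dv$. For $H=H_i$, rotation invariance gives

$$\mathbb E[H_{ab}H_{ce}]=\frac{dv}{(d+2)(d-1)}\Big(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}-\frac2d\delta_{ab}\delta_{ce}\Big).$$

Thus $\mathbb EH^2=vI$, and $\mathbb E[HAH]=\frac{(d-2)v}{(d+2)(d-1)}A$ for traceless symmetric $A$. For $i\ne j$ it follows that

$$\mathbb E|[H_i,H_j]|_F^2=2\,\mathbb E\operatorname{tr}(H_i^2H_j^2-H_iH_jH_iH_j)=\frac{2v^2d^3}{(d+2)(d-1)}.$$

Since $\mathbb EH_j=0$, the terms of $[H_i,\bar H]=\frac1m\sum_{j\ne i}[H_i,H_j]$ are orthogonal in expectation. Multiplying the last display by $100(m-1)/(m^2d)$ and setting $m=3$ gives (5).

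## C Proof of Theorem 3.7

We use the coordinates $x_i=\sqrt{\lambda_i}X_i$, and $\Gamma$ now denotes the covariance of $x\in\mathbb R^{md}$. Let $u$ be the $md\times d$ matrix with blocks $\sqrt{\lambda_i}I$, so that $u^\top u=I$ and $Y=u^\top x+\sigma\xi$. By Cauchy–Schwarz, $\Gamma\preceq\beta I$. For $\Gamma\succ0$, put

$$V=\operatorname{Cov}(x\mid Y)=(\Gamma^{-1}+\sigma^{-2}uu^\top)^{-1},$$

and let $V_{\rm d}$ be its block-diagonal part. The total correlation of the leaves given the centre is

$$\mathrm{TC}=\mathrm{KL}\big(\mathcal N(0,V)\,\|\,\mathcal N(0,V_{\rm d})\big).$$

The hypothesis gives $\sigma^2\le\eta_i\le\alpha$.

**Step 1: each iteration leaves noise in the coupling.** Let $\Phi(t)$ be the flow of (12) from time $t$ to time $1$, and let $R(t)=\Phi(t)C_i(t)\Phi(t)^\top$. We have $C_i'=D_iC_i+C_iD_i^\top+\eta_iI$ and $C_i\preceq(\beta+\eta_i)I$. Therefore

$$R'=\eta_i\Phi\Phi^\top\succeq\frac{\eta_i}{\beta+\eta_i}R .$$

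Using $R(1)=\Sigma_i$ and $1-e^{-s}\ge s/(1+s)$, we get

$$\operatorname{Cov}(X_i^+\mid Y)=\Sigma_i-R(0)\succeq\frac{\eta_i\alpha}{\beta+2\eta_i}I\succeq\frac{\eta_i}{\kappa+2}I .$$

The $X_i^+$ are independent given $Y$. So for $n\ge1$, the covariance of $\Pi^n$ satisfies $\Gamma\succeq\sigma^2I/(\kappa+2)$, and consequently

$$V^{-1},\ V_{\rm d}^{-1}\preceq4\kappa\sigma^{-2}I. \tag{14}$$

**Step 2: dissipation at the centre.** For a non-degenerate Gaussian law $P$ of $(Y,X)$ with leaf marginals $\mu_i$, let

$$\mathcal K(P)=\mathbb E\sum_i\frac{|X_i-Y|^2}{2\eta_i}-\mathrm H(P),$$

where $\mathrm H$ is differential entropy. The chain rule gives two expressions for $\mathcal K(P)$, each up to a constant independent of $P$:

$$\mathcal J(P_X)+\mathbb E\,\mathrm{KL}\big(P_{Y|X}\,\|\,\mathcal N(\bar X,\sigma^2I)\big),$$

$$-\mathrm H(P_Y)+\sum_i\mathbb E\,\mathrm{KL}\big(P_{X_i|Y}\,\|\,\mathcal N(Y,\eta_iI)\big)+\mathbb E\,\mathrm{KL}\Big(P_{X|Y}\,\Big\|\,\bigotimes_iP_{X_i|Y}\Big).$$

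Pass from $(Y,X)$ to $(Y,X^+)$ in the second expression. Its first term is unchanged, and its last term falls from $\mathrm{TC}$ to zero.

No edge term increases. Before projection, edge $i$ is a mixture of Brownian bridges, so its term equals the relative entropy of the path with respect to Brownian motion of variance $\eta_i$ started at $Y$. By Girsanov's theorem, this is

$$\frac1{2\eta_i}\int_0^1\mathbb E\,\Big|\mathbb E\Big[\frac{X_i-X^i_t}{1-t}\,\Big|\,Y,X^i_t\Big]\Big|^2\,\mathrm dt .$$

Dropping $Y$ from the conditioning cannot increase this quantity, by Jensen's inequality, and it gives the path relative entropy of $U^i$. By data processing, the latter bounds the new edge term. All these drifts are linear with bounded coefficients, so Girsanov's theorem applies.

In the first expression, the KL term vanishes for $(Y,X)$ and is non-negative for $(Y,X^+)$. We conclude that

$$\mathcal J(\Pi)-\mathcal J(\Pi^+)\ge\mathrm{TC}. \tag{15}$$

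**Step 3: curvature at the solution.** Among couplings with a given covariance, the Gaussian minimises $\mathcal J$, and for it

$$\mathcal J=\text{const}-\frac{\operatorname{tr}(uu^\top\Gamma)}{2\sigma^2}-\frac12\log\det\Gamma .$$

This is strictly convex and diverges as $\Gamma$ becomes singular, so it has a unique minimiser $\Gamma_*\succ0$. Stationarity in the off-diagonal blocks says that $V_*$ is block diagonal, say $V_*=\sigma^2\operatorname{diag}(\Psi_i)$. The matrix $\Theta=\Gamma-\Gamma_*$ has zero diagonal blocks, so $\operatorname{tr}(V_*^{-1}\Theta)=0$. For Gaussian $\Pi$ this gives

$$\mathcal J(\Pi)-\mathcal J(\Pi^{\rm SB})=\mathrm{KL}(\Pi\|\Pi^{\rm SB}). \tag{16}$$

Under the solution, $\mathbb E[X_i\mid Y]=\Psi_iY$ and $\mathbb E[\bar X\mid Y]=(I-\sigma^2S^{-1})Y$, where $S=\operatorname{Cov}Y\preceq2\beta I$. Hence

$$\sum_i\lambda_i\Psi_i\preceq I,\qquad\Sigma_i=\Psi_iS\Psi_i+\eta_i\Psi_i .$$

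The first relation gives $\Psi_i^{-1}\succeq\lambda_*I$. By the second, each eigenvalue $\psi$ of $\Psi_i$ satisfies $\alpha\le2\beta\psi^2+\alpha\psi$, so $\psi\ge1/(2\sqrt\kappa)$.

Let $z\in\mathbb R^{md}$ have a vanishing block $z_j$. By Cauchy–Schwarz,

$$|u^\top z|^2\le\Big|\sum_{i\ne j}\lambda_i\Psi_i\Big|_{\rm op}\sum_iz_i^\top\Psi_i^{-1}z_i\le\Big(1-\frac{\lambda_*}{2\sqrt\kappa}\Big)\sum_iz_i^\top\Psi_i^{-1}z_i .$$

Since $\sigma^2\Gamma_*^{-1}=\operatorname{diag}(\Psi_i^{-1})-uu^\top$, it follows that

$$z^\top\Gamma_*^{-1}z\ge\chi|z|^2,\qquad\chi=\frac{\lambda_*^2}{2\sqrt\kappa\,\sigma^2}.$$

Every column of $\Theta$ has a vanishing block. Therefore $\operatorname{tr}(\Theta\Gamma_*^{-1}\Theta)\ge\chi|\Theta|_F^2$.

**Step 4: contraction.** Let $\Pi=\Pi^n$ with $n\ge1$, and put $J=\mathrm{KL}(\Pi\|\Pi^{\rm SB})+\mathrm{KL}(\Pi^{\rm SB}\|\Pi)$. By Step 3 and $\Gamma\preceq\beta I$,

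$$J=\tfrac12\operatorname{tr}\big((\Gamma_*^{-1}-\Gamma^{-1})\Theta\big)=\tfrac12\operatorname{tr}(\Gamma^{-1}\Theta\Gamma_*^{-1}\Theta)\ge\frac{\chi}{2\beta}|\Theta|_F^2 .$$

We also have $\Gamma_*^{-1}-\Gamma^{-1}=V_*^{-1}-V^{-1}$, and block-diagonal matrices are orthogonal to $\Theta$. With $\Delta=V_{\rm d}^{-1}-V^{-1}$, this gives

$$J=\tfrac12\operatorname{tr}(\Delta\Theta)\le\tfrac12|\Delta|_F|\Theta|_F .$$

The two bounds together imply $J\le\beta|\Delta|_F^2/(2\chi)$.

Next, $2\,\mathrm{TC}$ is the Bregman divergence of $-\log\det$ between $V_{\rm d}^{-1}$ and $V^{-1}$. On positive definite matrices obeying the bound in (14), this function is $(\sigma^2/4\kappa)^2$-strongly convex in Frobenius norm. So $\mathrm{TC}\ge\sigma^4|\Delta|_F^2/(64\kappa^2)$, and

$$\mathrm{KL}(\Pi\|\Pi^{\rm SB})\le J\le\frac{64\,\kappa^{5/2}\beta}{\lambda_*^2\sigma^2}\,\mathrm{TC}.$$

Together with (15) and (16), this gives the stated contraction factor. The same two relations give $\mathrm{KL}(\Pi^1\|\Pi^{\rm SB})\le\mathcal J(\Pi^0)\le d\beta/(2\sigma^2)$.

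**Step 5: the iteration count.** By (16),

$$\mathcal C(\Pi^n)\le2\sigma^2\,\mathrm{KL}(\Pi^n\|\Pi^{\rm SB})+2\sigma^2\mathcal J(\Pi^{\rm SB}).$$

Let $\Gamma^W$ be the covariance of the optimal coupling. Testing $\mathcal J$ on the Gaussian with covariance $(1-\sigma^2)\Gamma^W+\sigma^2\Gamma^0$ shows that $2\sigma^2\mathcal J(\Pi^{\rm SB})\le\min\mathcal C+o(1)$ as $\sigma\to0$. Hence

$$\operatorname{gap}(\Pi^n)\le d\beta\exp\Big(-\frac{\lambda_*^2\sigma^2(n-1)}{64\,\kappa^{5/2}\beta}\Big)+o(1),$$

so $O(\sigma^{-2})$ iterations reach any fixed $\delta>0$.

Conversely, $\mathcal C$ is an affine function of the covariance, so Theorem 3.5 gives $\operatorname{gap}(\Pi^n)\ge\operatorname{gap}(\Pi^{\rm pl})-Cdn\sigma^2$. Reaching $\delta<\operatorname{gap}(\Pi^{\rm pl})$ therefore requires $\Omega(\sigma^{-2})$ iterations. ∎
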